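# A Linear Rank Inequality That Stabilizer States Respect Only in Square-Free Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Majenz showed that stabilizer states of square-free local dimension respect all balanced linear rank inequalities. I prove that this extends to no other dimension, and that one inequality rules out all other dimensions at once. Throughout, states may be mixed and a party may hold any finite number of qudits.

There is a balanced linear rank inequality on 15 parties that holds for the stabilizer states of local dimension $d$ if and only if $d$ is square-free. From 20 parties on, the stabilizer entropy cone of dimension $d$ lies in that of dimension $d'$ if and only if $d$ divides $d'$.

For a sufficiently large fixed number of parties, which I do not compute, I determine all sets of dimensions in which a linear entropy inequality can hold. With real coefficients, they are obtained by prescribing an arbitrary bound on the exponent of each prime. With integer coefficients, the excluded prime powers must also form a recursively enumerable set, and this is the only further restriction.

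# 1 Introduction

## 1.1 Motivation

Entropies of stabilizer states are governed by subgroups of a finite phase space. They therefore satisfy every balanced classical information inequality [2], and the balanced inequalities derived from common information [3]. Linden, Matúš, Ruskai and Winter asked whether they satisfy the remaining linear rank inequalities too [3].

Majenz proved that the balanced ones hold if the local dimension is square-free, because the phase space then splits into vector spaces [1, Section 6.2]. He left the other dimensions open [1, Chapter 8]. The first of them are $4$, $8$ and $9$, where the phase space is a module over a ring with nilpotent elements.

Over fields, rank inequalities can depend on the characteristic [5]. Every finite or cofinite set of primes can be singled out in this way, with a number of variables depending on the set [6, 7].

The closest earlier work is by Song and Cao [8]. They prove that the stabilizer cones of dimension $d$ are contained in those of dimension $d'$ for all numbers of parties exactly if $d\mid d'$. In particular, they separate $\mathbb Z_4$ qudits from qubits, and they separate qubits from odd dimensions with only six parties. In their general result, the inequality and the number of parties may depend on the dimensions being compared. The question here is how much of the arithmetic of $d$ is visible to a fixed number of parties, or to a single inequality.

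## 1.2 Goals and Results

**Square-free dimensions.** The hypothesis in [1] is necessary, with a uniform witness.

- Theorem 5.1 gives one balanced linear rank inequality on 15 parties, with integer coefficients, that fails in every dimension that is not square-free.
- Corollary 5.2 deduces a negative answer to the question of [1] in each such dimension. It uses one qudit per party, at the price of a number of parties depending on $d$.

**Prime powers.** A fixed number of parties sees the exponent of every prime.

- Theorem 5.3 gives, for each prime power $q$, an inequality on 20 parties that holds exactly in the dimensions not divisible by $q$.
- Corollary 5.4 shows that the criterion of [8] holds for each single $n\ge20$.

**Classification.** Beyond the factorization into prime powers, there is no constraint.

- Theorem 6.3 characterizes the sets of dimensions in which an inequality can hold, for real and for integer coefficients, once the number of parties exceeds an absolute constant. In particular, a linear rank inequality can tolerate any prescribed positive exponent of each prime and no higher one.

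The main idea is as follows. Suppose that an operator $H$ is such that $H\oplus H$ is similar to $1\oplus(H+1)$. Then $H$ behaves like a mixture of the scalars $s=1,2,\dots$ with weights $2^{-s}$. Over a field, a scalar and its square have the same rank. On $\mathbb Z_{p^2}$ this fails for $s=p$. The weights decay fast enough that errors in the similarity cost only a constant factor, so the argument yields an unconditional linear inequality.

Several tools are borrowed. Frames go back to von Staudt and von Neumann [9]. Hutchinson and Czédli used lattice identities to detect divisibility conditions in modules [10]. Adjoining intersections is the common information method [4].

Encoding operators by subspaces, with a penalty and a rounding step, appears together with a doubling argument in Sun's proof that linear rank cones are not polyhedral [11]. Subgroups need not have complements, so here only the frame is rounded and all other subgroups stay arbitrary. Undecidability of rank inequalities in a fixed number of variables is proved in [12].

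## 1.3 Overview

Sections 2 and 3 collect the facts about subgroups and stabilizer states that are needed. Section 4 shows that finitely many subgroups can compute an infinite geometric average. Section 5 applies this to square-free dimensions and prime powers, and Section 6 contains the classification.

## 1.4 Conventions

- $\mathbb N$ contains $0$, local dimensions satisfy $d\ge2$, and $v_p(d)$ is the exponent of the prime $p$ in $d$.
- Groups are finite and Abelian. A $\mathbb Z_d$-module is a group of exponent dividing $d$.
- $\ell(A)=\log|A|$, $\ \ell(A|B)=\ell(A+B)-\ell(B)$, and $\delta(A,B)=\ell(A|B)+\ell(B|A)$.
- $W[b]=\{w\in W: bw=0\}$, and $\gamma_d(a,b)=\gcd\big(b,\,d/\gcd(a,d)\big)$.
- Constants in $O(\cdot)$ may depend on the construction at hand, but never on $d$ or on the groups.

# 2 Mathematical Background

## 2.1 Arrangements

**Definition 2.1 (Arrangement, Term).** An *arrangement* is a tuple $\mathcal U=(U_1,\dots,U_m)$ of subgroups of a group $V$. It is a *$\mathbb Z_d$-arrangement* if $V$ is a $\mathbb Z_d$-module. Direct sums and quotients $\mathcal U/K$ are taken entrywise, and isomorphisms include the ambient groups.

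A *rank functional* is a linear combination of the numbers $\ell(U_I)$, where $U_I=\sum_{i\in I}U_i$. A *penalty* is a rank functional with integer coefficients that is nonnegative on all arrangements. A *term* $\tau$ is an expression in the entries using $+$ and $\cap$. Its size $|\tau|$ counts the occurrences of entries.

If $A$ and $B$ are sums of entries, then $\ell(A|B)$, $\delta(A,B)$ and $\ell(A\cap B)=\ell(A)+\ell(B)-\ell(A+B)$ are penalties. The isomorphism theorems give
$$\ell(A+C\,|\,B+C)\le\ell(A|B),\qquad \ell(A\cap C\,|\,B\cap C)\le \ell(A|B).\tag{2.1}$$
As $\delta$ is a metric, induction yields
$$|\ell(\tau(\mathcal U))-\ell(\tau(\mathcal U'))|\le\delta(\tau(\mathcal U),\tau(\mathcal U'))\le|\tau|\max_a\delta(U_a,U_a').\tag{2.2}$$

**Lemma 2.2.** (a) The penalty
$$\pi(Z;A,B)=2\ell(Z|A)+2\ell(Z|B)+\ell(A\cap B)-\ell(Z)$$
is at least $\delta(Z,A\cap B)$, and it vanishes for $Z=A\cap B$.

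(b) Let $f$ be a rank functional evaluated on $m$ arbitrary subgroups and $g$ further ones, each of the latter defined as an intersection of two sums of earlier ones. Then some rank functional on $m+g$ arbitrary subgroups is nonnegative on all $\mathbb Z_d$-arrangements for exactly the same $d$ as $f$. It has integer coefficients if $f$ has.

*Proof.* (a) We have $\delta(Z,A\cap B)=2\ell(Z|A\cap B)+\ell(A\cap B)-\ell(Z)$. Moreover, $Z/(Z\cap A\cap B)$ embeds in $Z/(Z\cap A)\oplus Z/(Z\cap B)$.

(b) Replace the $g$ intersections by arbitrary subgroups, and let $\Delta$ be the sum of their penalties $\pi$. By (a), (2.2) and induction, each new subgroup is within distance $O(\Delta)$ of the intersection it replaces. So $f$ changes by $O(\Delta)$. Add a large integer multiple of $\Delta$. The result is at least the original value of $f$, with equality when the true intersections are used. ∎

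## 2.2 Profiles

**Definition 2.3 (Profile).** The *profile* of $\mathcal U$ is the function $[\mathcal U]:\tau\mapsto\ell(\tau(\mathcal U))$. It lies in the Banach space of functions $x$ on terms for which $\|x\|=\sup_\tau|x(\tau)|/|\tau|$ is finite.

Profiles add under direct sums. For two arrangements in the same group, (2.2) gives $\|[\mathcal U]-[\mathcal U']\|\le\sum_a\delta(U_a,U'_a)$.

**Lemma 2.4.** Let $\Phi$ be a homomorphism with $\ell(\ker\Phi)\le\lambda$. Then $\|[\mathcal U]-[\Phi\,\mathcal U]\|\le\lambda$. If $\Phi U_a\subset U'_a$ for all $a$, then
$$\|[\mathcal U]-[\mathcal U']\|\le\lambda+\sum_a\big(\ell(U'_a)-\ell(U_a)+\lambda\big),$$
and every summand is nonnegative.

*Proof.* Let $G=\ker\Phi$. The preimage of $\tau(\Phi\,\mathcal U)$ is $\tau(\mathcal U+G)$. This group contains $\tau(\mathcal U)$, and by (2.2) its length exceeds that of $\tau(\mathcal U)$ by at most $|\tau|\ell(G)$. Subtracting $\ell(G)$ gives the first claim. For the second, note that $\delta(\Phi U_a,U'_a)\le\ell(U_a')-\ell(U_a)+\lambda$. ∎

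For $K\subset K_1\cap K_2$, we say that $(K;K_1,K_2)$ *splits* $\mathcal U$ if $V/K=K_1/K\oplus K_2/K$ and every entry of $\mathcal U/K$ is the sum of its intersections with the two summands.

**Corollary 2.5.** (a) *Splitting.* For $K\subset K_1\cap K_2$, there is a penalty that bounds
$$\|[\mathcal U/K]-[\mathcal U/K_1]-[\mathcal U/K_2]\|$$
and vanishes if $(K;K_1,K_2)$ splits $\mathcal U$.

(b) *Linking.* There is a penalty in $\mathcal U,K,\mathcal U',K'$ and one more subgroup $G$ that bounds $\|[\mathcal U/K]-[\mathcal U'/K']\|$. It vanishes for a suitable $G$ if $(\mathcal U,K)$ and $(\mathcal U',K')$ lie in independent summands $V,V'$ and the quotient arrangements in $V/K$ and $V'/K'$ are isomorphic.

*Proof.* (a) Apply Lemma 2.4 to the map $V/K\to V/K_1\oplus V/K_2$, with $\lambda=\ell(K_1\cap K_2)-\ell(K)$.

(b) Put $\bar G=G+K+K'$ and take
$$\ell\Big(\bar G\cap\big(K+\textstyle\sum_a U_a\big)\Big)-\ell(K)+\ell\Big(\bar G\cap\big(K'+\sum_a U'_a\big)\Big)-\ell(K')+\sum_a\delta(U_a+\bar G,U'_a+\bar G).$$
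By Lemma 2.4, the first two differences bound the effect of passing from $\mathcal U/K$ to $\mathcal U/\bar G$ and from $\mathcal U'/K'$ to $\mathcal U'/\bar G$. The last sum compares the results. Given an isomorphism $\iota$, take $G=\{v-v':\iota(v+K)=v'+K'\}$. ∎

## 2.3 Frames

The *standard frame* $\mathcal F(W)$ consists of the three coordinate axes $E_1,E_2,E_3$ of $W^3$ together with
$$E_4=\{(w,0,w)\},\qquad E_5=\{(0,w,-w)\}.$$

**Lemma 2.6.** There is a penalty $\Delta_{\rm fr}$ on five subgroups that vanishes on standard frames and has the following property. For every $\mathbb Z_d$-arrangement $\mathcal E=(E_1,\dots,E_5)$ there is a $\mathbb Z_d$-module $W$ with
$$\|[\mathcal E]-[\mathcal F(W)]\|=O(\Delta_{\rm fr}).$$

*Proof.* Let $\eta(A,B,C)$ be the sum of $\ell(X\cap Y)+\ell(A+B+C)-\ell(X+Y)$ over the three pairs $\{X,Y\}$ from $A,B,C$. Put
$$\Delta_{\rm fr}=\ell(E_1)+\ell(E_2)+\ell(E_3)-\ell(E_1+E_2+E_3)+\eta(E_1,E_3,E_4)+\eta(E_2,E_3,E_5).$$
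Up to $O(\Delta_{\rm fr})$, all five subgroups have the same length $e$, and the sum of each of the two triples has length $2e$. Define
$$W=\{(x,y,z)\in E_1\times E_2\times E_3:\ x+z\in E_4,\ y-z\in E_5\}.$$
This is the kernel of a map to $(E_1+E_3+E_4)/E_4\times(E_2+E_3+E_5)/E_5$. Hence $\ell(W)\ge e-O(\Delta_{\rm fr})$.

Each coordinate map on $W$ has a kernel of length $O(\Delta_{\rm fr})$. Indeed, $z=0$ forces $x\in E_1\cap E_4$ and $y\in E_2\cap E_5$. If $x=0$, then $z\in E_3\cap E_4$, and $z$ determines $y$ up to $E_2\cap E_5$. The case $y=0$ is symmetric.

The sum map on $E_1\times E_2\times E_3$ also has a kernel of length at most $\Delta_{\rm fr}$. Therefore
$$\Phi(w,w',w'')=x(w)+y(w')+z(w'')$$
has a kernel of length $O(\Delta_{\rm fr})$ in $W^3$. It maps $\mathcal F(W)$ entrywise into $\mathcal E$, so Lemma 2.4 applies. ∎

Frames allow us to count. For a further subgroup $H$, define the terms
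$$H^\flat=(H+E_3)\cap(E_2+E_4),\qquad H^\sharp=(H^\flat+E_5)\cap(E_1+E_2).\tag{2.3}$$
In a standard frame, let $H_s=\{(w,sw,0)\}$, so that $H_0=E_1$. Then $H_s^\flat=\{(w,sw,w)\}$ and $H_s^\sharp=H_{s+1}$. Identifying $E_3$ with $W$, we find
$$E_3\cap(H_b^\flat+E_1)=W[b],\qquad E_3\cap(H_a+E_1+E_5)=aW.\tag{2.4}$$
Hence the term
$$\theta(H,\tilde H)=E_3\cap(\tilde H^\flat+E_1)\cap(H+E_1+E_5)$$
satisfies $\theta(H_a,H_b)=aW\cap W[b]$.

For a $\mathbb Z_d$-module $W$, the exponent of $aW$ divides $d/\gcd(a,d)$. Therefore
$$aW\cap W[b]=0\ \text{ if }\gamma_d(a,b)=1,\qquad |a\mathbb Z_d\cap\mathbb Z_d[b]|=\gamma_d(a,b).\tag{2.5}$$

Frames also allow us to apply an endomorphism $J$ of $W$. For further subgroups $Z$ and $T$, define
$$Z^\flat=(Z+T)\cap E_2,\qquad Z^\sharp=(Z^\flat+E_5)\cap E_3.\tag{2.6}$$
If $T=\{(0,Jw,-w)\}$ and $Z\subset E_3$, then $Z^\sharp=JZ$.

# 3 Physical and Information Theoretical Background

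## 3.1 The Stabilizer Entropy Cone

A stabilizer state is the normalized projector onto a stabilizer code, as in [1, 2]. Distribute its qudits of dimension $d$ among $n$ parties, and let $S(I)$ be the von Neumann entropy of the parties in $I$. Let $\Gamma_n(d)$ be the closed convex cone generated by these entropy vectors.

An inequality $\sum_If_IS(I)\ge0$ *holds in dimension $d$* if it holds on $\Gamma_n(d)$. It is *balanced* if $\sum_{I\ni i}f_I=0$ for every $i$. As in [1], it is a *linear rank inequality* if it holds for the dimensions of sums of subspaces over every finite field.

**Theorem 3.1** ([2, Theorems 1 and 2]). Up to conjugation by Weyl operators, stabilizer states of $N$ qudits correspond to isotropic submodules $M\subset\mathbb Z_d^{2N}$. For every set $J$ of qudits,
$$S(\rho_J)=|J|\log d-\ell(M_J)=\ell(\mathrm{pr}_JM^\perp)-|J|\log d.$$
Here $M_J$ is the part of $M$ supported on $J$, and $M^\perp$ is the symplectic complement.

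The next lemma is known in substance [1, 8].

**Lemma 3.2.** If $d\mid d'$, then $\Gamma_n(d)\subset\Gamma_n(d')$. Every stabilizer entropy vector of dimension $d$ is a sum of stabilizer entropy vectors of the dimensions $p^{v_p(d)}$, where $p\mid d$.

*Proof.* For $d'=de$, the module $M'=\{(u,ew):(u\bmod d,\,w)\in M\}\subset\mathbb Z_{d'}^{2N}$ is isotropic. It satisfies $|M'_J|=e^{|J|}|M_J|$, so it gives the same entropies as $M$. For the second claim, the Chinese remainder theorem splits $M$ and all $M_J$ into primary parts, and these are isotropic. ∎

## 3.2 Balanced Inequalities

The following reduction combines [2] with Chan's balancing operation [13]. See also [8, Proposition 2].

**Proposition 3.3.** Let $f$ be a rank functional on $n\ge2$ subgroups. There is a balanced $\hat f$, with integer coefficients if $f$ has them, such that the following are equivalent for every $d$:

1. $f\ge0$ on all $\mathbb Z_d$-arrangements.
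2. $\hat f\ge0$ on all $\mathbb Z_d$-arrangements.
3. $\hat f\ge0$ on $\Gamma_n(d)$.

*Proof.* We first show that 2 and 3 are equivalent for any balanced $\hat f$. Given a stabilizer state, let $U_i$ be the group of characters of $M^\perp$ that depend only on the coordinates of party $i$. Then $U_I$ is dual to the projection of $M^\perp$ onto the parties in $I$. By Theorem 3.1, $S(I)$ and $\ell(U_I)$ differ by a function that is additive over parties. A balanced functional annihilates such functions, so 2 implies 3.

Conversely, given a $\mathbb Z_d$-arrangement, choose generators $u_{ij}$ of each $U_i$ and let
$$C=\{(\chi(u_{ij}))_{ij}:\chi\in\mathrm{Hom}(V,\mathbb Z_d)\}.$$
The uniform mixture of the states $|c\rangle$, $c\in C$, is a stabilizer state. Characters extend from subgroups, so its entropies are $S(I)=\ell(U_I)$. Thus 3 implies 2.

It remains to construct $\hat f$. If 1 fails for all $d$, take minus the mutual information of two parties. Otherwise, evaluating $f$ on an arrangement with a single nonzero entry shows that $w_i=\sum_{I\ni i}f_I\ge0$. Put
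$$\hat f=f-\sum_iw_i\,\ell(U_i|U_{i^c}).$$
This functional is balanced and at most $f$, so 2 implies 1.

Now replace $U_i$ by $U_i\cap U_{i^c}$. By the modular law, this lowers $\ell(U_I)$ by exactly $\ell(U_i|U_{i^c})$ whenever $i\in I$. It leaves the numbers $\ell(U_j|U_{j^c})$ with $j\neq i$ unchanged. Doing this successively for all $i$ produces an arrangement on which $f$ has the value $\hat f(\mathcal U)$. So 1 implies 2. ∎

The violating states above have the stabilizer purification $\sum_{c\in C}|c\rangle|c\rangle$. All results therefore also hold for pure states with one additional purifying party.

# 4 Geometric Averages of Arrangements

**Definition 4.1 (Step).** Divide the $m$ entries of an arrangement into *static* and *moving* ones. A *step* $D$ replaces some of the moving entries $X$ by $X^\sharp$, where
$$X^\flat=(X+A_1)\cap B_1,\qquad X^\sharp=(X^\flat+A_2)\cap B_2.$$
Here $A_1,B_1,A_2,B_2$ are sums of static entries, which may depend on $X$.

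Both (2.3) and (2.6) have this form. A step acts on profiles by $(Dx)(\tau)=x(\tau\circ D)$, so that $D[\mathcal U]=[D\,\mathcal U]$. Substituting a step into a term does not change the number of occurrences of moving entries. Hence $|\tau\circ D^s|\le(1+4ms)|\tau|$, and
$$R_D=(1-D/2)^{-1}=\sum_{s\ge0}2^{-s}D^s$$
is a bounded operator.

**Proposition 4.2.** Let $D$ be a step that changes $j$ of $m$ entries. Consider $m+2j+6$ subgroups: an $m$-tuple $\mathcal U$, two subgroups $X',X''$ for each changed entry $X$, and $V_1,V_2,V_3,V_4,P,Q$. Call $\mathcal A=\mathcal U/(Q+V_3)$ the *input* and $\mathcal C=\mathcal U/V_3$ the *output*. There is a penalty $\Delta_D$ with these properties:

1. For $K=V_3$ and $K=Q+V_3$, the groups $X'+K$ and $X''+K$ are within distance $O(\Delta_D)$ of $X^\flat(\mathcal U+K)$ and $X^\sharp(\mathcal U+K)$, respectively.
2. $\|[\mathcal C]-R_D[\mathcal A]\|=O(\Delta_D)$.
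3. For every $\mathbb Z_d$-arrangement $\mathcal A_0$ of $m$ subgroups, there are $\mu\ge1$ and a $\mathbb Z_d$-arrangement with $\Delta_D=0$ whose input is isomorphic to $\mathcal A_0^{\oplus\mu}$.

*Proof.* Let $\mathcal U''$ be $\mathcal U$ with each changed entry $X$ replaced by $X''$. Define $\Delta_D$ as the sum of the following penalties.

- (a) For each changed $X$ and both values of $K$: $\pi(X'+K;\,X+A_1+K,\,B_1+K)$ and $\pi(X''+K;\,X'+A_2+K,\,B_2+K)$.
- (b) For each changed $X$: $\delta(X+V_1+V_2,\ X''+V_1+V_2)$.
- (c) The splitting penalties of $\mathcal U''$ for $(0;V_4,V_1+V_2)$, $(0;V_4,V_1+V_3)$, $(0;V_4,V_2+V_3)$ and $(V_3;V_1+V_3,V_2+V_3)$.
- (d) The splitting penalties of $\mathcal U$ for $(0;Q,V_1+V_2)$, $(0;Q,P+V_3)$ and $(V_3;P+V_3,Q+V_3)$.

Property 1 follows from (a), Lemma 2.2(a) and (2.2).

For property 2, write $\approx$ for equality up to $O(\Delta_D)$ in norm, and put $\beta=[\mathcal U''/(V_1+V_2)]$. The first three penalties in (c) give
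$$[\mathcal U''/(V_1+V_3)]\approx\beta\approx[\mathcal U''/(V_2+V_3)].$$
The fourth, together with property 1, then gives
$$D[\mathcal C]\approx[\mathcal U''/V_3]\approx2\beta.$$
The first two penalties in (d), together with (b), give
$$[\mathcal U/(P+V_3)]\approx[\mathcal U/(V_1+V_2)]\approx\beta.$$
The last penalty in (d) now gives $[\mathcal C]\approx[\mathcal A]+\beta$. Thus $(1-D/2)[\mathcal C]\approx[\mathcal A]$, and we apply $R_D$.

For property 3, note that the sequence $D^s\mathcal A_0$ stays in one finite group and is therefore eventually periodic. So the finitely many weights
$$w(\mathcal X)=\sum_{s\ge1:\ D^s\mathcal A_0=\mathcal X}2^{-s}$$
are rational. Let $\mu$ be a common denominator, and let $\mathcal B$ be the direct sum containing $\mu w(\mathcal X)$ copies of each $\mathcal X$. The measure $2w$ is the image of $w$ under $D$ plus a unit mass at $D\mathcal A_0$. Consequently
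$$\mathcal B\oplus\mathcal B\cong D(\mathcal A_0^{\oplus\mu}\oplus\mathcal B).\tag{4.1}$$

Let $V=V_1\oplus V_2\oplus V_3$ consist of three copies of the ambient group of $\mathcal B$. Let $V_4$ be the diagonal, and let $\mathcal U''=\mathcal B^{\oplus3}$. Use the isomorphism (4.1) to transport $\mathcal A_0^{\oplus\mu}\oplus\mathcal B$ into $V_1\oplus V_2$. Call the result $\mathcal C$, so that $D\mathcal C=\mathcal B\oplus\mathcal B$, and put $\mathcal U=\mathcal C\oplus\mathcal B$. The tuples $\mathcal U$ and $\mathcal U''$ agree in the unchanged entries, as they must.

Write $V_1\oplus V_2=P\oplus P'$, where $P$ carries $\mathcal A_0^{\oplus\mu}$ and $P'$ carries $\mathcal B$. Let $Q$ be the graph of the isomorphism $P'\to V_3$ between the two copies of $\mathcal B$ in $\mathcal U$. Finally, let $X'=X^\flat(\mathcal U)$.

All triples in (c) and (d) split the respective arrangements, and (b) vanishes. Both values of $K$, namely $V_3$ and $P'\oplus V_3$, are sums of the summands $P,P',V_3$ of $\mathcal U$. Terms commute with dividing by such summands, so (a) vanishes too. The input is the part of $\mathcal U$ in $P$. ∎

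# 5 Detecting the Local Dimension

## 5.1 Square-Free Dimensions

**Theorem 5.1.** There is a balanced linear rank inequality on 15 parties, with integer coefficients, that holds in dimension $d$ if and only if $d$ is square-free.

*Proof.* Take the static entries $E_1,\dots,E_5$, one moving entry $H$, and the step (2.3). Proposition 4.2 provides 14 subgroups. Let $\Delta$ be $\Delta_D$ plus the values of $\Delta_{\rm fr}$ and $\delta(H,E_1)$ on the input. Define
$$\Theta=\ell\big((E_3+V_3)\cap(H'+E_1+V_3)\cap(H+E_1+E_5+V_3)\big)-\ell(V_3).$$
Let $\mathcal A_0$ be the input with $H$ replaced by $E_1$, and write $\theta=\theta(H,H)$. By Proposition 4.2,
$$\Theta=[\mathcal C](\theta)+O(\Delta)=\sum_{s\ge0}2^{-s}[D^s\mathcal A_0](\theta)+O(\Delta).\tag{5.1}$$
The number $[D^s\mathcal A_0](\theta)$ is the length of a term of size $O(s+1)$ in the five static entries of the input. Lemma 2.6 and (2.4) thus give a $\mathbb Z_d$-module $W$ with
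$$\Theta=\sum_{s\ge0}2^{-s}\,\ell(sW\cap W[s])+O(\Delta).$$
If $d$ is square-free, then $\gamma_d(s,s)=1$ for all $s$, and the sum vanishes by (2.5). So there is an absolute integer $L$ such that
$$L\Delta-\Theta\ge0\tag{5.2}$$
on all $\mathbb Z_d$-arrangements with $d$ square-free.

Now let $p^2\mid d$. Apply property 3 of Proposition 4.2 to the frame $\mathcal F(\mathbb Z_{p^2})$ with $H=E_1$. This gives a $\mathbb Z_d$-arrangement with $\Delta=0$. The summand $s=p$ of (5.1) shows that $\Theta\ge\mu\,2^{-p}\log p>0$. So (5.2) fails.

After one intersection is adjoined, $\Theta$ is a rank functional. Lemma 2.2(b) and Proposition 3.3 therefore give a balanced inequality on 15 parties that holds exactly in the square-free dimensions. A vector space over a finite field of characteristic $p$ is a $\mathbb Z_p$-module, so this is a linear rank inequality. ∎

**Corollary 5.2.** With one qudit per party, the stabilizer states of dimension $d$ respect all balanced linear rank inequalities, for all numbers of parties, if and only if $d$ is square-free.

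*Proof.* Sufficiency is the theorem of [1]. For necessity, take a state violating Theorem 5.1 and regard each of its qudits as a party. Substituting the 15 blocks of qudits into the inequality gives another balanced linear rank inequality, which the state violates. ∎

## 5.2 Prime Powers

To isolate one prime power, we must select a single summand of the series (5.1). This is done with a decreasing chain of subgroups that serves as a clock.

**Theorem 5.3.** Let $s\ge1$. There are two balanced inequalities on 20 parties, with integer coefficients, that hold in dimension $d$ if and only if

1. $\gcd(d,s^2)=\gcd(d,s)$, respectively
2. $\gcd(d,s)=1$.

In particular, for each prime power $q$ there is such an inequality that holds exactly when $q\nmid d$.

*Proof.* Take the static entries $E_1,\dots,E_5,T$ and the moving entries $H,Z$. Let $D$ perform both (2.3) and (2.6). Proposition 4.2 provides 18 subgroups. Let $\Delta$ be $\Delta_D$ plus the values of $\Delta_{\rm fr}$, $\delta(H,E_1)$ and $\delta(Z,E_3)$ on the input. Let $\mathcal A_0$ be the input with $H,Z$ replaced by $E_1,E_3$. Write $Z_i$ and $\theta_i$ for the values of $Z$ and $\theta(H,H)$ on $D^i\mathcal A_0$.

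*The clock.* We have $Z_1\subset E_3=Z_0$, so by monotonicity the $Z_i$ decrease. Put
$$z_i=\ell(Z_i),\quad g_i=z_i-z_{i+1},\quad c_i=g_i-g_{i+1},\quad y_i=\ell(Z_i\cap T)-\ell(Z_{i+1}\cap T).$$
Then $\ell(Z_i+T\,|\,Z_{i+1}+T)=g_i-y_i$. By (2.1), the remaining operations in (2.6) do not increase this quantity. Hence $g_{i+1}\le g_i-y_i$, that is,
$$0\le y_i\le c_i.$$
The $g_i$ vanish eventually. With $\bar z=\sum_i2^{-i}z_i$, summation by parts gives
$$\sum_ic_i=z_0-z_1,\qquad\sum_i(i+1)c_i\le z_0,\qquad\sum_i2^{-i}c_i=\bar z-2z_1.$$
The convex function $\varphi(i)=2^{s+2-i}-4+3(i-s)$ vanishes at $s$ and equals $1$ at $s\pm1$. Therefore
$$\Pi:=2^{s+2}(\bar z-2z_1)-(3s+7)(z_0-z_1)+3z_0\ \ge\ \sum_i\varphi(i)c_i\ \ge\ \sum_{i\ne s}c_i.$$

*The inequality.* Define
$$\Theta=\sum_{i\ge0}2^{-i}\big(\ell(\theta_i\cap T\cap Z_i)-\ell(\theta_i\cap T\cap Z_{i+1})\big).$$
The $i$th bracket is at most $y_i$ by (2.1), and it is also at most $\ell(\theta_i)$. Thus $\Theta\le\Pi+\ell(\theta_s)$.

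Condition 1 is equivalent to $\gamma_d(s,s)=1$. Under this condition, Lemma 2.6 and (2.5) give $\ell(\theta_s)=O(\Delta)$, and hence
$$\Pi-\Theta\ge-O(\Delta).\tag{5.3}$$

By Proposition 4.2, the following replacements change $\Pi-\Theta$ by $O(\Delta)$:
$$z_0\to\ell(E_3|Q+V_3),\qquad z_1\to\ell(Z''|Q+V_3),\qquad\bar z\to\ell(Z|V_3),$$
$$\Theta\to\ell\big(Y\cap(Z+V_3)\big)-\ell\big(Y\cap(Z''+V_3)\big),$$
where
$$Y=(H'+E_1+V_3)\cap(H+E_1+E_5+V_3)\cap(T+V_3).$$
The factor $E_3$ of $\theta$ could be omitted here because all $Z_i$ lie in $E_3$. Let $f$ be the resulting expression plus a large integer multiple of $\Delta$. By (5.3), $f\ge0$ on $\mathbb Z_d$-arrangements whenever condition 1 holds. Forming $Y$ takes two intersections, so Lemma 2.2(b) leads to 20 subgroups.

*The violation.* Take $W=\mathbb Z_d^{s+1}$, and let $J$ be the nilpotent shift on $W$. Use $\mathcal F(W)$ with $T=\{(0,Jw,-w)\}$, $H=E_1$ and $Z=E_3$. Then $Z_i=J^iW$ and $T\cap E_3=J^sW$. Only $c_s=\log d$ is nonzero, and $z_0=(s+1)c_s$. It follows that
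$$\Pi=0,\qquad \Theta=2^{-s}\log\gamma_d(s,s).$$
Property 3 of Proposition 4.2 yields an arrangement with $\Delta=0$ and $f=-\mu\,2^{-s}\log\gamma_d(s,s)$. This is negative if condition 1 fails. Proposition 3.3 now gives the first inequality.

For the second inequality, omit the factor $H+E_1+E_5$ from $\theta$ and the corresponding factor from $Y$. By (2.4), the same proof applies with $W[s]$ in place of $sW\cap W[s]$, and with $\gcd(s,d)$ in place of $\gamma_d(s,s)$.

For $q=p^e$ with $e\ge2$, use the first inequality with $s=p^{e-1}$. For $q=p$, use the second with $s=p$. ∎

**Corollary 5.4.** Let $n\ge20$. Then $\Gamma_n(d)\subset\Gamma_n(d')$ if and only if $d\mid d'$. More generally, $\Gamma_n(d)$ lies in the closed cone generated by a family of cones $\Gamma_n(d')$ if and only if every prime power dividing $d$ divides some $d'$ in the family.

*Proof.* Sufficiency follows from Lemma 3.2. Suppose a prime power $q$ divides $d$ but none of the $d'$. Then the inequality of Theorem 5.3 for $q$, applied to 20 of the parties, holds on the whole family and fails on $\Gamma_n(d)$. ∎

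# 6 The Possible Sets of Local Dimensions

## 6.1 Polynomial Weights

Iterating Proposition 4.2 multiplies the geometric weights by polynomials.

**Proposition 6.1.** For all $k\ge2$ and $r\ge0$ there is an $n$ with the following property. For every real polynomial $F$ in $k$ variables of degree at most $r$, there is a balanced inequality on $n$ parties that holds in dimension $d$ if and only if
$$F(x)\ge0\quad\text{for all }x\in\mathbb N^k\text{ with }\gamma_d(x_1,x_2)>1.\tag{6.1}$$
It has integer coefficients if $F$ has.

*Proof.* Take the static entries $E_1,\dots,E_5,T_1,\dots,T_k,Y$ and the moving entries $H,\tilde H,Z$. The step $D_i$ changes $Z$ according to (2.6) with $T=T_i$. In addition, $D_1$ changes $H$ and $D_2$ changes $\tilde H$ according to (2.3). Put
$$\tau=\theta(H,\tilde H)\cap Z\cap Y,\qquad D^x=D_k^{x_k}\cdots D_1^{x_1},\qquad |x|=\sum_i x_i.$$
Expand
$$F(x)=\sum_{\alpha\in\{1,\dots,r+1\}^k}b_\alpha\prod_i\binom{x_i+\alpha_i-1}{\alpha_i-1}.$$
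The $b_\alpha$ are integers if $F$ has integer coefficients.

Start with a tuple $\mathcal A$ of this type. For each $\alpha$, introduce a chain of copies of the configuration in Proposition 4.2: first $\alpha_1$ copies for $D_1$, then $\alpha_2$ copies for $D_2$, and so on. Using Corollary 2.5(b), link the first input to $\mathcal A$ and every later input to the preceding output. Call the last output $\mathcal C_\alpha$.

Let $\Delta$ be the sum of all these penalties and of the values of $\Delta_{\rm fr}$, $\delta(H,E_1)$ and $\delta(\tilde H,E_1)$ on $\mathcal A$. Let $\mathcal A_0$ be $\mathcal A$ with $H$ and $\tilde H$ replaced by $E_1$. Since the operators $R_{D_i}$ are bounded,
$$\big\|[\mathcal C_\alpha]-R_{D_k}^{\alpha_k}\cdots R_{D_1}^{\alpha_1}[\mathcal A_0]\big\|=O(\Delta).$$
Using $R_D^{\,a}=\sum_{s\ge0}\binom{s+a-1}{a-1}2^{-s}D^s$, we obtain
$$\sum_\alpha b_\alpha[\mathcal C_\alpha](\tau)=\sum_{x\in\mathbb N^k}F(x)\,2^{-|x|}\,[D^x\mathcal A_0](\tau)+O(\Delta).\tag{6.2}$$

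Assume (6.1). The summands with $\gamma_d(x_1,x_2)>1$ are nonnegative. For the others, Lemma 2.6 and (2.5) give
$$0\le[D^x\mathcal A_0](\tau)\le[D^x\mathcal A_0]\big(\theta(H,\tilde H)\big)=O\big((1+|x|)\Delta\big).$$
The series $\sum_x|F(x)|(1+|x|)2^{-|x|}$ converges. So for a large integer $L$, independent of $d$, the functional
$$f=L\Delta+\sum_\alpha b_\alpha[\mathcal C_\alpha](\tau)$$
is nonnegative on $\mathbb Z_d$-arrangements.

Conversely, suppose that $F(x)<0$ and $\gamma_d(x_1,x_2)>1$ for some $x$. Let $W$ be the free $\mathbb Z_d$-module with basis $e_0,\dots,e_{|x|}$. Define $J_ie_{h-1}=e_h$ if the $h$th letter of the word $1^{x_1}2^{x_2}\cdots k^{x_k}$ is $i$, and let $J_i$ send all other basis vectors to zero.

Let $\mathcal A$ consist of $\mathcal F(W)$, the subgroups $T_i=\{(0,J_iw,-w)\}$, $H=\tilde H=E_1$, and the subgroups $Z=\mathbb Z_de_0$ and $Y=\mathbb Z_de_{|x|}$ of $E_3$. In $D^{x'}\mathcal A$, the intersection $Z\cap Y$ equals $Y$ if $x'=x$ and is zero otherwise.

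Realize the chains one configuration at a time, in independent summands, by property 3 of Proposition 4.2. At each stage, replace everything built so far by the required number of copies. This gives $\Delta=0$. By (6.2), $f$ is then a positive multiple of $F(x)\log\gamma_d(x_1,x_2)$, which is negative.

The numbers of subgroups and of intersections depend only on $k$ and $r$. Lemma 2.2(b) and Proposition 3.3 complete the proof. ∎

## 6.2 Real and Integer Coefficients

We use the Davis–Putnam–Robinson–Matiyasevich theorem, combined with the existence of universal Diophantine equations.

**Theorem 6.2** ([14, Chapters 4 and 5]). For every $j$ there are $k$ and $r$ with the following property. Each recursively enumerable subset of $\mathbb N^j$ is the projection, onto the first $j$ coordinates, of the zero set in $\mathbb N^k$ of an integer polynomial of degree at most $r$.

For a function $\kappa$ from the primes to $\mathbb N\cup\{\infty\}$, put
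$$\mathcal D_\kappa=\{d\ge2: v_p(d)\le\kappa(p)\text{ for all primes }p\}.$$

**Theorem 6.3.** There is an absolute constant $n_0$ such that the following holds for every $n\ge n_0$ and every set $\mathcal D\subset\{2,3,\dots\}$.

1. Some linear entropy inequality on $n$ parties with real coefficients holds exactly in the dimensions $d\in\mathcal D$ if and only if $\mathcal D=\mathcal D_\kappa$ for some $\kappa$.
2. Some such inequality with integer coefficients exists if and only if, in addition, the set $\{p^e:e>\kappa(p)\}$ is recursively enumerable.

In both cases the inequality can be chosen balanced. If $\kappa\ge1$ everywhere, it is then a linear rank inequality.

*Proof.* By Lemma 3.2, an inequality holds in dimension $d$ if and only if it holds for all prime powers dividing $d$. So its set of dimensions has the form $\mathcal D_\kappa$. If the coefficients are integers, the prime powers in which it fails can be enumerated. One runs through all isotropic submodules and all assignments of qudits to parties, and by Theorem 3.1 each test compares two integers.

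For the converse, put
$$\mathcal S=\{(p^{e-1},p):p\text{ prime},\ e>\kappa(p)\}.$$
We have $\gamma_d(p^{e-1},p)>1$ exactly if $p^e\mid d$. By Proposition 6.1, it therefore suffices to find a polynomial $F$, with bounded degree and a bounded number of variables, such that
$$\mathcal S=\{(x_1,x_2):x\in\mathbb N^k,\ F(x)<0\}.\tag{6.3}$$
Additional parties can be ignored by the inequality.

If $\mathcal S$ is recursively enumerable, take the polynomial $G$ from Theorem 6.2 and put $F=2G^2-1$. This proves part 2.

For arbitrary $\mathcal S$, fix once and for all an integer polynomial $G(a,b,u,y)$, where $y$ is a tuple of variables, that has a zero in $y$ exactly if $u=10^{2^a3^b}$. Define
$$t=\sum_{(a,b)\in\mathcal S}10^{-2^a3^b},\qquad F(a,b,u,v,y)=G(a,b,u,y)^2+4(ut-10v-1)^2-1.$$
Then $F<0$ exactly if $G=0$ and $|ut-10v-1|<\frac12$. For $u=10^{2^a3^b}$, we can write $ut=10z+\varepsilon+\xi$ with $z\in\mathbb N$ and $0\le\xi\le\frac19$. Here $\varepsilon=1$ if $(a,b)\in\mathcal S$, and $\varepsilon=0$ otherwise. A suitable $v$ exists exactly if $\varepsilon=1$. This gives (6.3) and proves part 1.

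If $\kappa\ge1$, the inequality holds in every prime dimension. By Proposition 3.3 it then holds over every finite field. ∎

For example, for each $e\ge2$, the integers not divisible by the $e$th power of any prime are exactly the dimensions in which some integer linear rank inequality on $n_0$ parties holds.

# 7 Summary and Open Questions

For stabilizer states with arbitrarily many qudits per party, the results are these:

- The square-free hypothesis of [1] cannot be weakened, and one inequality on 15 parties shows this for all other dimensions simultaneously.
- The cone on 20 parties determines the local dimension.
- For a sufficiently large fixed number of parties, the sets of dimensions in which an inequality holds are completely classified.

The following questions remain open:

- How many parties does Theorem 5.1 need? All linear rank inequalities in five variables follow from common information [4], and the balanced ones therefore hold in every dimension [3]. So the minimum lies between 6 and 15.
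- How small can $n_0$ be? The proof through universal Diophantine equations gives a very large value.
- The states constructed for Theorem 5.1 in dimension $p^2$ use a number of qudits exponential in $p^2$. Can one fixed linear rank inequality be violated in every dimension $p^2$ with polynomially many qudits?
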